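# On the Universality of Parametric Copositive Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how solutions of copositive programming problems depend on the data. Consider a set defined by polynomial equations, inequalities, and semidefinite or copositive constraints, with rational coefficients and a Lipschitz error bound at the origin. We prove that the graph of its normal cone mapping, near any point over the origin, occurs in the complementarity set of every copositive cone of sufficiently large order, up to an analytic change of variables and a Euclidean factor. We also construct linear copositive problems whose unperturbed primal and dual solutions are unique, nondegenerate and strictly complementary, and for which deciding whether the solutions depend smoothly on the data is $\forall\mathbb R$-hard. Finally, in large orders the Aubin property does not imply strong regularity for linear complementarity problems over the copositive cone, and the projection onto this cone is not strongly semismooth.

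**Keywords:** Copositive programming, parametric problems, complementarity set, universality, strong regularity.

**Mathematics Subject Classification:** 90C25, 90C31, 49J53.

## 1. Introduction

The optimality conditions of a linear conic problem consist of linear equations and the requirement that a primal-dual pair lie in the complementarity set of the cone. Sensitivity analysis therefore rests on the local structure of this set. For the semidefinite cone, that structure is determined by the ranks of the two matrices, and the theory is well developed:

- Nondegenerate, strictly complementary solutions depend analytically on the data [1], and Lipschitz stability is characterized by rank conditions [4].
- The Aubin property is equivalent to strong regularity. This holds over polyhedra [6] and over all $C^2$-cone reducible convex sets [13].
- The projection onto the cone is strongly semismooth [21].

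Kostyukova [11, 12] began the corresponding theory for copositive programming (CoP). Under uniqueness, strict complementarity and two assumptions on the zeros of the optimal matrix, she reduced a parametric CoP problem to the optimality system of a block semidefinite problem and obtained differentiable solutions. Examples in [12] show that this description needs its assumptions. They leave open what the local models are in general, and whether the three results above extend to CoP by other means.

In this paper, we show that the local models of CoP include those of all polynomial nonlinear, semidefinite and copositive constraint systems with rational coefficients and a Lipschitz error bound (Theorem 5.1). These singularities belong to the copositive cone itself, so nondegeneracy does not remove them.

In particular, take finitely many rational polynomials without constant and linear terms. Their maximum is, locally, a coordinate of the solution of an affinely parametrized linear CoP problem whose unperturbed solutions are nondegenerate and strictly complementary (Theorem 5.2). Deciding the stability of such problems is $\forall\mathbb R$-hard, even when all zeros of the optimal matrix are given (Corollary 5.3). We also show that each of the three results above fails for copositive cones of large order. To our knowledge, these facts are new.

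Our proofs use several known ideas. Encoding polynomials by elementary geometric relations is the method of Mnëv's theorem [14]; see [20] for a version for matrix factorizations. Angles were used to study zeros of copositive matrices in [9]. Proposition 3.1 uses the argument of Motzkin and Straus [15], and Proposition 3.3 is an identification result in the spirit of [3, 8]. Outside CoP, the failure of strong regularity under the Aubin property is known from [10, 13]; see also [16]. The failure of strong semismoothness for slices of the semidefinite cone was found in [5]. Theorem 5.1 carries examples of these kinds to the full copositive cone.

Section 2 fixes notation, and Section 3 contains three auxiliary propositions. The construction is given in Section 4, the main theorems in Section 5, and the counterexamples in Section 6. Section 7 concludes.

## 2. Notation and problem statement

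Let $[p]=\{1,\dots,p\}$, and let $\mathbb S(p)$ be the space of symmetric $p\times p$ matrices with inner product $X\bullet U=\operatorname{trace}(XU)$. The cones
$$COP(p)=\{X:\ t^\top Xt\ge0\ \ \forall t\in\mathbb R^p_+\},\qquad CP(p)=\operatorname{cone}\{tt^\top:\ t\in\mathbb R^p_+\}$$
are dual to each other. A *zero* of $X\in COP(p)$ is a vector $\tau\ge0$ with $\|\tau\|_1=1$ and $\tau^\top X\tau=0$. For $C\subseteq[p]$, the corresponding principal submatrix is $X_C$.

For a locally closed subset $\Omega$ of a Euclidean space, put
$$\mathbf C(\Omega)=\{(z,u):\ z\in\Omega,\ \ \langle u,z'-z\rangle\ge-o(\|z'-z\|)\ \text{ for } z'\in\Omega\}.$$
Up to the sign of $u$, this is the graph of the regular normal cone mapping. A point $z$ is stationary for minimizing $f$ over $\Omega$ when $(z,\nabla f(z))\in\mathbf C(\Omega)$. For the copositive cone we obtain the complementarity set
$$\mathbf C(COP(p))=\{(X,U)\in COP(p)\times CP(p):\ X\bullet U=0\}.$$

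An analytic diffeomorphism $\Psi$ induces the analytic diffeomorphism
$$\widehat\Psi(\xi,\omega)=\big(\Psi(\xi),(D\Psi(\xi)^*)^{-1}\omega\big),$$
which maps $\mathbf C(K)$ onto $\mathbf C(\Psi(K))$. We say that the germ of $\mathbf C(\Omega)$ at $(z^*,u^*)$ *occurs at* $(X^*,U^*)$ if an analytic diffeomorphism of ambient neighborhoods takes $\mathbf C(\Omega)\times\mathbb R^N\times\{0\}$ near $(z^*,u^*,0,0)$ onto $\mathbf C(COP(p))$ near $(X^*,U^*)$, for some $N$.

Fix linearly independent $A_1,\dots,A_n\in\mathbb S(p)$. We consider the dual problems with parameters $(A_0,c)$:
$$\mathbf P:\quad \min\ c^\top x\quad\text{s.t.}\quad X=A_0+\sum_{j=1}^n x_jA_j\in COP(p),$$
$$\mathbf D:\quad \max\ -U\bullet A_0\quad\text{s.t.}\quad U\bullet A_j=c_j\ \ \forall j\in[n],\quad U\in CP(p).$$
The set of tuples $(A_0,c,x,U)$ with $x,U$ feasible and $X\bullet U=0$ is linearly isomorphic to $\mathbf C(COP(p))\times\mathbb R^n$, through $(X,U,x)$. Thus $\mathbf C(COP(p))$ describes the graph of the primal-dual solution map.

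**Definition 2.1** (cf. [17]). Let $\mathcal L=\operatorname{span}\{A_j,\ j\in[n]\}$. A feasible pair $(X^*,U^*)$ is *regular* if it is strictly complementary on both sides,
$$X^*\in\operatorname{ri}(COP(p)\cap U^{*\perp}),\qquad U^*\in\operatorname{ri}(CP(p)\cap X^{*\perp}),$$
and nondegenerate on both sides,
$$\mathcal L^\perp\cap\operatorname{span}(CP(p)\cap X^{*\perp})=\{0\},\qquad \mathcal L\cap\operatorname{span}(COP(p)\cap U^{*\perp})=\{0\}.$$

A regular pair is the only optimal pair, since the difference of two optimal solutions lies in one of the last two intersections.

When $X^*$ has finitely many zeros, the two additional assumptions of [11] read as follows.

- **(A1)** $(X^*\tau)_k>0$ for every zero $\tau$ and every $k\notin\operatorname{supp}\tau$.
- **(A2)** The matrices $\tau\tau^\top$, where $\tau$ runs over the zeros, are linearly independent.

By [11, Theorem 5.1], a regular pair satisfying both extends to continuously differentiable solutions along every smooth one-parameter perturbation. Our aim is to determine what can happen without these assumptions, and especially without (A2).

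## 3. Preliminaries

For $X$ with positive diagonal, let $\hat X$ have entries $X_{ij}/\sqrt{X_{ii}X_{jj}}$. This scaling preserves copositivity. For a graph $G$ on $[p]$, let $\mathcal O(G)$ be the open set of matrices with positive diagonal such that $|\hat X_{ij}|<1$ on edges and $\hat X_{ij}>1$ on non-edges.

The *angle* $\theta_{\mathsf e}\in(0,\pi)$ of an edge $\mathsf e$ is defined by $\hat X_{\mathsf e}=-\cos\theta_{\mathsf e}$. The angles, the diagonal entries and the non-edge entries form analytic coordinates on $\mathcal O(G)$.

**Proposition 3.1.** *A matrix $X\in\mathcal O(G)$ is copositive if and only if $X_C$ is copositive for every maximal clique $C$. In that case, every zero of $X$ is supported on a clique.*

*Proof.* If $i,j$ are distinct and non-adjacent, then $t^\top\hat Xt$ is strictly concave in the direction $e_i-e_j$. Hence no minimizer over the standard simplex has both $t_i>0$ and $t_j>0$. □

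Call a matrix *critical* if it is positive semidefinite and its kernel is spanned by a strictly positive vector. Put
$$R(a,b,c)=\begin{pmatrix}1&-a&-b\\-a&1&-c\\-b&-c&1\end{pmatrix},\qquad 
Q(a,b,c)=\begin{pmatrix}1&-a&-b&-c\\-a&1&-c&-b\\-b&-c&1&-a\\-c&-b&-a&1\end{pmatrix}.$$

**Proposition 3.2.**

(a) *Near a critical matrix $Y^*$ with kernel vector $\tau$, copositivity is equivalent to $\det Y\ge0$. The gradient of $\det$ at $Y^*$ is a positive multiple of $\tau\tau^\top$.*

(b) *Let $\theta_1,\theta_2,\theta_3\in(0,\pi)$ and $\ell=\theta_1+\theta_2+\theta_3-\pi$. If $\ell=0$, then $R(\cos\theta_1,\cos\theta_2,\cos\theta_3)$ is critical. Near such a point, its determinant is $\ell$ times a positive analytic function.*

(c) *If $a,b,c\in(-1,1)$ and $a+b+c=1$, then $Q(a,b,c)$ is critical. Near such a point, its determinant is $1-a-b-c$ times a positive analytic function.*

*Proof.* (a) Near $Y^*$, all eigenvalues but the least are positive, and the least has a positive eigenvector. The gradient of $\det$ is the adjugate.

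(b) If $\ell=0$, then $(\sin\theta_3,\sin\theta_2,\sin\theta_1)$ lies in the kernel, and the principal $2\times2$ submatrices are positive definite. In general, the determinant equals $4\sin(\ell/2)\prod_i\sin(\theta_i-\ell/2)$.

(c) The vector $(1,1,1,1)$ has eigenvalue $1-a-b-c$. The other eigenvalues are $1-a+b+c$, $1+a-b+c$ and $1+a+b-c$. When $a+b+c=1$, they equal $2(1-a)$, $2(1-b)$ and $2(1-c)$. □

**Proposition 3.3.** *Let $\Psi$ be an analytic diffeomorphism from a neighborhood of the origin in $\mathbb R^N\times\mathbb R^m$ onto an open subset of $\mathbb S(p)$, and let $K=\Psi^{-1}(COP(p))$. Let $K_0\subseteq\mathbb R^N\times\{0\}$ be closed and contain the origin. Suppose that, near the origin, $K_0\subseteq K$ and*
$$w\ge0,\qquad \operatorname{dist}(\xi,K_0)\le\kappa\|w\|_1\qquad\forall\,\xi=(v,w)\in K,\tag{1}$$
*where $\kappa>0$. If $\omega^*=(u^*,\nu^*)$ satisfies $\min_j\nu_j^*>\kappa\|u^*\|$, then $\mathbf C(K)$ and $\mathbf C(K_0)$ coincide near $(0,\omega^*)$.*

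*Proof.* Write $\xi^\circ$ for a point of $K_0$ nearest to $\xi$, and put $2\delta=\kappa^{-1}\min_j\nu_j^*-\|u^*\|>0$. By (1),
$$\langle\omega,\xi-\xi^\circ\rangle\ge\delta\|\xi-\xi^\circ\|\tag{2}$$
whenever $\xi\in K$ is near $0$ and $\|\omega-\omega^*\|\le\delta$.

Let $(\xi,\omega)\in\mathbf C(K)$ be near $(0,\omega^*)$, and put $(X,U)=\widehat\Psi(\xi,\omega)$. Since $\Psi(\xi^\circ)$ is copositive, $U\bullet(\Psi(\xi^\circ)-X)\ge0$. Taylor's formula gives
$$\langle\omega,\xi-\xi^\circ\rangle\le\kappa'\|\xi-\xi^\circ\|^2$$
with a uniform constant $\kappa'$. As $\|\xi-\xi^\circ\|\le\|\xi\|$ is small, (2) forces $\xi=\xi^\circ$. The inclusion $K_0\subseteq K$ then gives $(\xi,\omega)\in\mathbf C(K_0)$.

Conversely, let $(\xi_0,\omega)\in\mathbf C(K_0)$ be near $(0,\omega^*)$. For $\xi\in K$ tending to $\xi_0$, we have $\|\xi^\circ-\xi_0\|\le2\|\xi-\xi_0\|$. By (2),
$$\langle\omega,\xi-\xi_0\rangle\ge\langle\omega,\xi^\circ-\xi_0\rangle\ge-o(\|\xi-\xi_0\|).$$
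Hence $(\xi_0,\omega)\in\mathbf C(K)$. □

## 4. The unperturbed matrix: assumptions and construction

### 4.1. Assumptions on the constraint system

Let $I$ be a finite set, let $F_l:\mathbb R^d\to\mathbb S(q_l)$ for $l\in I$, and put
$$\Omega=\{z\in\mathbb R^d:\ F_l(z)\in COP(q_l)\ \ \forall l\in I\}.$$

**Assumption 4.1.** *The entries of each $F_l$ are polynomials with rational coefficients, $0\in\Omega$, and there is $\kappa_0$ such that*
$$\operatorname{dist}(z,\Omega)\le\kappa_0\sum_{l\in I}\operatorname{dist}(F_l(z),COP(q_l))\quad\text{for all } z \text{ near } 0.$$

The set $\Omega$ need not be convex. An inequality is the case $q_l=1$, and an equation is a pair of inequalities. A constraint $F\succeq0$ is equivalent to copositivity of $\left(\begin{smallmatrix}F&-F\\-F&F\end{smallmatrix}\right)$. Testing this matrix on vectors $(t_+,t_-)$ shows that the replacement preserves error bounds. The error bound therefore holds for any system of these types that satisfies Robinson's constraint qualification [2, Theorem 2.87].

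After multiplying each $F_l$ by a positive rational, we may assume that its coefficients lie in $\mathbb Z[1/2]$ and that the entries of $F_l(0)$ lie in $(-1,1)$.

For $F\in\mathbb S(q)$ with entries in $(-1,1)$, put $b_i=(1-F_{ii})/2\in(0,1)$. Let $\Gamma(F)\in\mathbb S(3q)$ be the matrix of the form
$$t^\top Ft+\sum_{i=1}^q\Big(b_i(t_i-t_i')^2+b_i(t_i-t_i'')^2+(1-b_i)(t_i'-t_i'')^2\Big).$$
It has unit diagonal, and its off-diagonal entries are among $F_{ij}$, $-b_i$, $b_i-1$ and $0$. The added sum is nonnegative and vanishes for $t=t'=t''$. Consequently,
$$\Gamma(F)\in COP(3q)\iff F\in COP(q),\qquad \operatorname{dist}(F,COP(q))\le3\operatorname{dist}(\Gamma(F),COP(3q)).\tag{3}$$

### 4.2. Encoding polynomials by critical matrices

A *computation* is a list of polynomials $\varphi_1,\dots,\varphi_r$ with $|\varphi_j(0)|<1$ for all $j$ and $\varphi_j=z_j$ for $j\le d$. Each later $\varphi_j$ must be given by one of the following rules, where $i,k<j$. To each rule we attach a matrix depending on $\zeta\in\mathbb R^r$.

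| Rule | Matrix $B_j(\zeta)$ |
|---|---|
| $\varphi_j=1/2$ | $R(\zeta_j,\zeta_j,\zeta_j)$ |
| $\varphi_j=1-\varphi_i-\varphi_k$ | $Q(\zeta_i,\zeta_k,\zeta_j)$ |
| $\varphi_j=(1-\varphi_i)/2$ | $Q(\zeta_i,\zeta_j,\zeta_j)$ |
| $\varphi_j=1-2\varphi_i^2$, if $\varphi_i(0)>0$ | $R(\zeta_i,\zeta_i,\zeta_j)$ |

Write the $j$-th rule as $\varphi_j=\psi_j(\varphi_1,\dots,\varphi_{j-1})$, and put $\zeta^*_i=\varphi_i(0)$. By Proposition 3.2 and the identity $\det R(a,a,c)=(1+c)(1-2a^2-c)$, each $B_j(\zeta^*)$ is critical, and near $\zeta^*$,
$$\det B_j(\zeta)=(\text{positive analytic function})\cdot\big(\psi_j(\zeta_1,\dots,\zeta_{j-1})-\zeta_j\big).\tag{4}$$

**Proposition 4.2.** *Every polynomial $\varphi$ with coefficients in $\mathbb Z[1/2]$ and $|\varphi(0)|<1$ appears in a computation. For bounded degree, such a computation can be found in polynomial time.*

*Proof.* Call a polynomial computable if it appears in a computation. The constants $1/2$ and $0=1-\frac12-\frac12$ are computable. Consider the identities
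$$\frac{\varphi+\chi}2=1-\frac{1-\varphi}2-\frac{1-\chi}2,\qquad \frac{1+\varphi}2=1-0-\frac{1-\varphi}2,\qquad -\varphi=1-\frac{1+\varphi}2-\frac{1+\varphi}2 .$$
They show that midpoints, halves and negatives of computable polynomials are computable.

If $\varphi$ is computable and $|\varphi(0)|<1/2$, then $\chi=1-\frac12-\varphi$ and $2\varphi=1-\chi-\chi$ are computable. Hence a sum of two computable polynomials is computable whenever its value at $0$ lies in $(-1,1)$. In particular, all dyadic constants in $(-1,1)$ are computable.

The computable polynomials vanishing at $0$ thus form a $\mathbb Z[1/2]$-module containing $z_1,\dots,z_d$. It is closed under squaring, because
$$1-2(\tfrac12+\varphi)^2=\tfrac12-2\varphi-2\varphi^2 .$$
By polarization, it is closed under products. This proves the first claim. Each operation above takes a bounded number of rules, so expanding the coefficients in binary proves the second. □

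### 4.3. The graph and the matrix $X^*$

Fix a computation containing the negatives of all off-diagonal entries of the matrices $\Gamma(F_l(z))$. We may assume that every $z_i$ is used by some rule.

Begin with the disjoint union of the following complete graphs:

- a *variable edge* $\mathsf e_i$ for each $i\in[r]$;
- a *rule clique* on the rows of $B_j$, for each $d<j\le r$;
- an *output clique* $C(l)$ on the rows of $\Gamma(F_l)$, for each $l\in I$.

Give each edge $\mathsf f$ of a rule or output clique a label $i$ such that the corresponding entry is $-\zeta_i$ or $-\varphi_i$, respectively. Call all these vertices *old*.

For every edge $\mathsf f=\{v_1',v_2'\}$ with label $i$, where $\mathsf e_i=\{v_1,v_2\}$, add a *connector* on nine new vertices. It consists of two 5-cycles $Z_1,Z_2$ sharing exactly one vertex $h$. For $k=1,2$, join every vertex of $Z_k$ to both $v_k$ and $v_k'$. Let $G$ be the resulting graph, with vertex set $[p]$.

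A connector creates 22 triangles. Twenty consist of an edge of some $Z_k$ together with $v_k$ or $v_k'$. The other two are $\{h\}\cup\mathsf e_i$ and $\{h\}\cup\mathsf f$. No edge between old vertices has been added, and the neighborhood of a new vertex contains no triangle. Hence the maximal cliques of $G$ are the rule cliques, the output cliques and the connector triangles.

For a connector triangle $\Delta$, let $\ell_\Delta$ be the sum of its three angles minus $\pi$.

**Proposition 4.3.** *Up to scaling its coefficients, there is exactly one nontrivial linear combination of the 22 functions $\ell_\Delta$ of a connector that involves no angle of a new edge. It equals $\theta_{\mathsf f}-\theta_{\mathsf e_i}$.*

*Proof.* Number the edges of $Z_1$ consecutively from $h$. Let $\lambda_k$ and $\lambda_k'$ be the coefficients of the triangles formed by the $k$-th edge with $v_1$ and with $v_1'$.

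Cancellation on the cycle edges means $\lambda_k'=-\lambda_k$. Cancellation on the edges from $v_1,v_1'$ to $Z_1\setminus\{h\}$ then means $\lambda_{k+1}=-\lambda_k$ for $k\le4$. In particular, $\lambda_5=\lambda_1$. Cancellation on $hv_1$ and $hv_1'$ means that $\{h\}\cup\mathsf e_i$ and $\{h\}\cup\mathsf f$ have coefficients $-2\lambda_1$ and $2\lambda_1$.

The same relations hold for $Z_2$, necessarily with the same $\lambda_1$. The coefficients sum to zero, so the combination is $2\lambda_1(\theta_{\mathsf f}-\theta_{\mathsf e_i})$. □

Put $\rho_i=(1-\zeta_i^*)/2\in(0,1)$, and fix a rational $M>1$. Define a rational matrix $X^*\in\mathcal O(G)$ as follows.

- Old vertices have diagonal entry $1$.
- The edge $\mathsf e_i$ and all edges labelled $i$ have entry $-\zeta_i^*$.
- In a connector with label $i$, new vertices have diagonal entry $\rho_i$, cycle edges have entry $-\rho_i\zeta_i^*$, and the other new edges have entry $-\rho_i$.
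- Non-edges have entry $M$.

For each connector triangle, $\hat X^*_\Delta$ is $R(\sqrt{\rho_i},\sqrt{\rho_i},1-2\rho_i)$ up to a permutation. Its angles are $\beta,\beta,\pi-2\beta$, where $\cos\beta=\sqrt{\rho_i}$. It is therefore critical, and $\ell_\Delta(X^*)=0$.

Define $z_i(X)=-\hat X_{\mathsf e_i}$ for $i\in[d]$. Let $w(X)\in\mathbb R^m$ consist of all the functions $\ell_\Delta$ and the determinants $\det\hat X_C$ of the rule cliques.

**Proposition 4.4.** *The functions $z,w$ extend to analytic coordinates $(z,y,w)\in\mathbb R^d\times\mathbb R^k\times\mathbb R^m$ centered at $X^*$. Near $X^*$,*
$$X\in COP(p)\iff w\ge0\ \text{ and }\ \hat X_{C(l)}\in COP(3q_l)\ \ \forall l\in I,\tag{5}$$
$$w=0\ \Longrightarrow\ \hat X_{C(l)}=\Gamma(F_l(z))\ \ \forall l\in I.\tag{6}$$

*Proof.* Consider a linear relation among the differentials of $z$ and $w$ at $X^*$. The angles of the new edges of a connector appear only in that connector's functions $\ell_\Delta$. By Proposition 4.3, each connector contributes a multiple of $d\theta_{\mathsf f}-d\theta_{\mathsf e_i}$.

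Restrict the relation to the submanifold on which $\theta_{\mathsf f}=\theta_{\mathsf e_i}$ for all connectors, and put $\zeta_i=\cos\theta_{\mathsf e_i}$. We obtain a relation among $d\zeta_1,\dots,d\zeta_d$ and the differentials $d\det B_j(\zeta^*)$. By (4), these form a triangular system with nonzero diagonal, so their coefficients vanish. Each $\mathsf f$ belongs to only one connector, so the remaining coefficients vanish too. The inverse function theorem now gives the coordinates.

Equivalence (5) follows from Propositions 3.1 and 3.2.

If $w=0$, Proposition 4.3 gives $\theta_{\mathsf f}=\theta_{\mathsf e_i}$ for every connector. The rule cliques then carry the matrices $B_j(\zeta)$, whose determinants vanish. By (4) and induction, $\zeta_j=\varphi_j(z)$ for all $j$. This proves (6). □

## 5. Perturbed CoP problems

We can now prove the universality theorem.

**Theorem 5.1.** *Let Assumption 4.1 hold, and let $(0,u^*)\in\mathbf C(\Omega)$. For every sufficiently large $p$, the germ of $\mathbf C(\Omega)$ at $(0,u^*)$ occurs in $\mathbf C(COP(p))$.*

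*More precisely, there are an analytic diffeomorphism $\Psi$ from a neighborhood of $0\in\mathbb R^d\times\mathbb R^k\times\mathbb R^m$ onto an open subset of $\mathbb S(p)$, and a vector $\nu^*\in\mathbb R^m$, with the following property. For all $\xi=(z,y,w)$ near $0$ and $\omega=(u,\eta,\nu)$ near $(u^*,0,\nu^*)$,*
$$\widehat\Psi(\xi,\omega)\in\mathbf C(COP(p))\iff (z,u)\in\mathbf C(\Omega),\quad w=0,\quad\eta=0.\tag{7}$$

*Proof.* Let $\Psi$ be the inverse of the chart in Proposition 4.4. Put $K=\Psi^{-1}(COP(p))$ and $K_0=\Omega\times\mathbb R^k\times\{0\}$. By (3), (5) and (6), we have $K_0\subseteq K$ near the origin.

Let $(z,y,w)\in K$ be near the origin. Then $w\ge0$, and each $\hat X_{C(l)}$ is copositive. By (6), it differs from $\Gamma(F_l(z))$ by $O(\|w\|)$. From (3) and Assumption 4.1 we get $\operatorname{dist}(z,\Omega)=O(\|w\|)$. Thus (1) holds for some $\kappa$.

Choose all $\nu_j^*>\kappa\|u^*\|$ and apply Proposition 3.3. The right side of (7) describes $\mathbf C(K_0)$, so (7) follows.

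To increase $p$, add isolated vertices to $G$ with diagonal entry $1$. This only adds coordinates to $y$. □

The next theorem shows what this construction yields at a regular solution of a linear problem.

**Theorem 5.2.** *Let $f_l$, $l\in I$, be a nonempty finite family of rational polynomials on $\mathbb R^d$ with $f_l(0)=0$ and $\nabla f_l(0)=0$. Put $f=\max_l f_l$. There are rational data $A_1,\dots,A_n,c^*$ and a rational affine map $A_0(\varepsilon)$, $\varepsilon\in\mathbb R^d$, with the following properties.*

(a) *For the parameters $(A_0(0),c^*)$, problems $\mathbf P$ and $\mathbf D$ have a regular pair $(X^*,U^*)$, with $X^*=A_0(0)$. The matrix $X^*$ has finitely many zeros and satisfies* (A1). *The linear relations among their matrices $\tau\tau^\top$ form a space of dimension $|I|-1$.*

(b) *For all $(A_0,c)$ near $(X^*,c^*)$, problem $\mathbf P$ has a unique solution. The solution and the optimal value have the form*
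$$x=\chi\big(f(z(A_0)),A_0\big),\qquad \operatorname{val}(A_0,c)=c^\top\chi\big(f(z(A_0)),A_0\big).\tag{8}$$
*Here $z$ and $\chi(s,A_0)$ are analytic, $z(A_0(\varepsilon))=\varepsilon$, and $c^{*\top}\partial_s\chi(0,X^*)>0$.*

(c) *For the parameters $(A_0(\varepsilon),c^*)$ with $\varepsilon$ small, the solution satisfies*
$$x_1(\varepsilon)=\max_{l\in I}f_l(\varepsilon).$$

*For polynomials of bounded degree, the data, the pair and the zeros can be computed in polynomial time.*

*Proof.* Apply Section 4 in the variables $(z,s)\in\mathbb R^{d+1}$ to the scalar constraints $s-f_l(z)\ge0$. At $X^*$, each output clique carries $\Gamma(0)=R(\frac12,\frac12,\frac12)$. Hence $X_C^*$ is critical for every maximal clique $C$.

By Proposition 3.1, the zeros of $X^*$ are exactly the normalized kernel vectors $\tau_C$, extended by zero entries. They are rational and do not depend on $M$. Each $k\notin C$ has a non-neighbor in $C$, so
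$$(X^*\tau_C)_k\ge M\min_{v\in C}(\tau_C)_v-1.$$
Choose $M$ to make all these bounds positive. Then (A1) holds.

*Choice of the data.* Put $n=m+1$. Number the non-output cliques, and the corresponding components of $w$, by $j=2,\dots,n$. Let $N_j=\tau_C\tau_C^\top$ for the $j$-th clique. By Proposition 3.2, we may rescale $w_j$ by a positive constant so that $\nabla w_j(X^*)=N_j$. Put $N_1=\nabla s(X^*)$. Then $N_1\bullet H=-H_{\mathsf e_{d+1}}$ for all $H\in\mathbb S(p)$.

Let $g_l=\det\hat X_{C(l)}$. For scalar $F$ and $b=(1-F)/2$, we have $\det\Gamma(F)=b(2-b)F$. By (6),
$$g_l=(\text{positive analytic function})\cdot(s-f_l(z))\qquad\text{when }w=0.\tag{9}$$
Since $\nabla f_l(0)=0$, Proposition 3.2(a) gives rational numbers $\gamma_l>0$ and $\gamma_{lj}$ such that
$$\tau_{C(l)}\tau_{C(l)}^\top=\gamma_l\Big(N_1+\sum_{j\ge2}\gamma_{lj}N_j\Big).\tag{10}$$

Choose a rational $\mu>0$ with $\mu\gamma_{lj}<1$ for all $l,j$, and put $U^*=\mu N_1+\sum_{j\ge2}N_j$. For every $l\in I$,
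$$U^*=\frac{\mu}{\gamma_l}\,\tau_{C(l)}\tau_{C(l)}^\top+\sum_{j\ge2}(1-\mu\gamma_{lj})N_j.\tag{11}$$

The functions $z,s,w$ have independent differentials and depend only on the angles. We can therefore choose rational matrices $A_1,\dots,A_n$ that vanish on the diagonal and on $\mathsf e_1,\dots,\mathsf e_d$, and satisfy
$$N_i\bullet A_j=\delta_{ij}.\tag{12}$$
Set $c^*=(\mu,1,\dots,1)$. Obtain $A_0(\varepsilon)$ from $X^*$ by replacing its zero entry on $\mathsf e_i$ by $-\varepsilon_i$, for $i\in[d]$. Apart from Proposition 4.2, only the explicit graph construction and rational linear algebra have been used. This proves the last assertion.

*Proof of (a).* By (11) and (12), $x=0$ and $U^*$ are feasible and complementary. The cone $CP(p)\cap X^{*\perp}$ is generated by the $n-1+|I|$ matrices $\tau_C\tau_C^\top$. By (10), its span $\mathcal N$ has basis $N_1,\dots,N_n$, which gives the number of relations. Averaging (11) over $l$ expresses $U^*$ with a positive coefficient on every generator. Hence $U^*$ lies in the relative interior.

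Every $X\in COP(p)\cap U^{*\perp}$ has all $\tau_C$ as zeros. It therefore lies in the subspace
$$\mathcal V=\{X:\ (X\tau_C)_v=0\ \text{ for all maximal cliques } C \text{ and all } v\in C\}.$$
Conversely, every $X\in\mathcal V$ near $X^*$ is orthogonal to $U^*$ and is copositive by Propositions 3.1 and 3.2(a). So $X^*\in\operatorname{ri}(COP(p)\cap U^{*\perp})$.

Finally, $\mathcal V\subseteq\mathcal N^\perp$, and (12) gives $\mathcal L^\perp\cap\mathcal N=\mathcal L\cap\mathcal N^\perp=\{0\}$. The pair is regular.

*Proof of (b).* The function $z(A_0+\sum x_jA_j)=z(A_0)$ does not depend on $x$. By (12), the map $x\mapsto(s,w)(A_0+\sum x_jA_j)$ has identity Jacobian at $x=0$, $A_0=X^*$. We may thus take $(s,w)$ as local decision variables. The objective becomes an analytic function $J(s,w;A_0,c)$, with gradient $(\mu,1,\dots,1)$ in $(s,w)$ at the base point.

By (5), (10) and the implicit function theorem, the constraints are locally
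$$w\ge0,\qquad s\ge\sigma_l(w,A_0)\quad\forall l\in I.$$
The functions $\sigma_l$ are analytic, and $\partial\sigma_l/\partial w_j=-\gamma_{lj}$ at the base point. By (9), $\sigma_l(0,A_0)=f_l(z(A_0))$.

Near the base point, $J$ is strictly increasing in $s$. The function $J(\sigma_l(w,A_0),w;A_0,c)$ is strictly increasing in each $w_j$, because $1-\mu\gamma_{lj}>0$. Choose $l$ with $f_l(z(A_0))=f(z(A_0))$. Suppressing the parameters of $J$, every nearby feasible point satisfies
$$J(s,w)\ge J(\sigma_l(w,A_0),w)\ge J(f(z(A_0)),0).$$
Equality holds throughout only at the feasible point $(s,w)=(f(z(A_0)),0)$. Since $\mathbf P$ is convex, this strict local minimizer is its unique solution. Let $\chi(s,A_0)$ be the vector $x$ with coordinates $(s,0)$. This gives (8), and $c^{*\top}\partial_s\chi(0,X^*)=\mu$.

*Proof of (c).* For $A_0=A_0(\varepsilon)$ we have $z=\varepsilon$ and, by (12), $s=x_1$. □

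### 5.1. Particular cases

We use a standard fact of conjugate duality [2, Section 2.5]. If the convex function $\operatorname{val}(\cdot,c)$ is finite near $A_0$, then
$$\text{the solution set of }\mathbf D\text{ equals }-\partial_{A_0}\operatorname{val}(A_0,c).\tag{13}$$

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements and contains coNP.

**Corollary 5.3.** *Suppose we are given a rational CoP problem, a regular pair satisfying* (A1), *and the finite list of all zeros of $X^*$. It is $\forall\mathbb R$-hard to decide whether* (i) *holds, given that one of the following does:*

(i) *for all nearby $(A_0,c)$, the primal and dual solutions are unique and depend analytically on $(A_0,c)$;*

(ii) *some arbitrarily small perturbations of $A_0$ make the dual solution non-unique.*

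*This remains true when the matrices $\tau\tau^\top$ satisfy only one linear relation, up to scaling.*

*Proof.* Deciding whether rational quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-complete [19]. Homogenize such a system in $v$ with a variable $t$, and add the equation $\|v\|^2+t'^2-t^2=0$. It follows that deciding whether rational quadratic forms $h_1,\dots,h_r$ have no common nonzero real root is $\forall\mathbb R$-hard.

Apply Theorem 5.2 to
$$f_1=0,\qquad f_2(z_0,z)=\sum_j z_j^6-\sum_i h_i(z)^2-z_0^2,$$
where the first sum runs over the components of $z$.

If there is no nonzero root, then $\sum_i h_i(z)^2\ge\delta\|z\|^4$ for some $\delta>0$. Hence $f=0$ near the origin, and (8) and (13) give (i).

Otherwise, take an arbitrarily small root $z\ne0$ and put $z_0=(\sum_j z_j^6)^{1/2}$. At this point $f_2=0$ and $\nabla f_2\ne0$, so $f$ is not differentiable. By (8), neither is the optimal value. Then (13) gives (ii). □

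For semidefinite problems, regularity alone implies (i) [1]. For CoP problems, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test can replace (A2) as a necessary and sufficient condition for (i).

Regularity also fails to restrict the singularities at neighboring points.

**Corollary 5.4.** *Let Assumption 4.1 hold with all $q_l=1$. There is a CoP problem with a regular pair satisfying* (A1) *such that, for every $(0,u^*)\in\mathbf C(\Omega)$, the germ of $\mathbf C(\Omega)$ at $(0,u^*)$ occurs arbitrarily close to that pair.*

*Proof.* Apply Theorem 5.2 to $f_0=0$ and $f_l=-z_0^2F_l(z)$, $l\in I$. By (9), we may replace the coordinate $s$ by $g_0$. Put $\tilde w=(g_0,w)$.

When $\tilde w=0$, we have $s=0$, and the remaining constraints are $z_0^2F_l(z)\ge0$. At every nearby copositive matrix, $\tilde w\ge0$ and $z_0^2F_l(z)\ge-O(\|\tilde w\|)$. Center the coordinates at the point where $z_0=\varepsilon\ne0$ and all other coordinates vanish. By Assumption 4.1, condition (1) holds there with $K_0=\mathbb R\times\Omega\times\mathbb R^k\times\{0\}$.

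By (11) with $l=0$, the matrix $U^*$ has dual coordinates $(0,\nu^*)$ with $\nu^*>0$. Proposition 3.3 applies to this vector for any $\kappa$. So the germ of $\mathbf C(\Omega)$ at $(0,0)$ occurs at points tending to $(X^*,U^*)$ as $\varepsilon\to0$. Every representative of this germ contains $(0,tu^*)$ for small $t>0$, and the germ at $(0,tu^*)$ is linearly isomorphic to the germ at $(0,u^*)$. □

## 6. Examples

**Example 6.1.** *There is a CoP problem depending affinely on one parameter, with a regular pair satisfying* (A1) *at $\varepsilon=0$, whose dual solution is unique for all small $\varepsilon$ but is not differentiable at $0$.*

Apply Theorem 5.2 to $\pm(\varepsilon_1\varepsilon_2+\varepsilon_1^3)$. By (8), the optimal value is
$$\Phi(|\varepsilon_1\varepsilon_2+\varepsilon_1^3|,\varepsilon_1,\varepsilon_2),$$
where $\Phi(s,\varepsilon_1,\varepsilon_2)$ is analytic and $\partial_s\Phi(0)=\mu>0$. Restrict to the line $(\varepsilon,0)$. The dual solution $U(\varepsilon)$ is unique, by regularity at $\varepsilon=0$ and by (8) and (13) elsewhere. Moreover,
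$$-U(\varepsilon)\bullet\frac{\partial A_0}{\partial\varepsilon_2}=|\varepsilon|\,\partial_s\Phi(|\varepsilon|^3,\varepsilon,0)+\partial_{\varepsilon_2}\Phi(|\varepsilon|^3,\varepsilon,0).$$
The right side is $\mu|\varepsilon|$ plus a function differentiable at $0$.

**Example 6.2.** *For every sufficiently large $p$, there is an affine map $H:\mathbb S(p)\to\mathbb S(p)$ with self-adjoint linear part such that*
$$\operatorname{Sol}(V)=\{X:\ (X,H(X)-V)\in\mathbf C(COP(p))\}$$
*has the Aubin property at some point $(0,X^*)$, but has no single-valued Lipschitz localization there. Thus the Aubin property does not imply strong regularity.*

We use a piecewise quadratic function of the kind considered in [10]. For $z\in\mathbb R^2$, put $a=(z_1,z_2,-z_1-z_2)^\top$ and $\phi(z)=\sum_i\max(a_i,0)^2$. Let
$$\Omega=\Big\{(z,s):\ \begin{pmatrix}s&-a^\top\\-a&I_3\end{pmatrix}\in COP(4)\Big\}=\{(z,s):\ s\ge\phi(z)\}.$$
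The constraint is affine and strictly feasible, so Assumption 4.1 holds. Define
$$g(z)=\nabla\big(\phi-\tfrac12\|a\|^2\big)=\big(|z_1|-|z_1+z_2|,\ |z_2|-|z_1+z_2|\big).$$

The map $g$ is even and is linear on the six sectors cut out by the lines $a_i=0$. It sends $(1,0),(0,1),(-1,1)$ to $(0,-1),(-1,0),(1,1)$. The six sectors therefore wrap twice around the three sectors spanned by these images. Every segment starting at $g(z)$ lifts to a path starting at $z$ of comparable length. So $g$ is metrically regular, but it is not injective near $0$.

Apply Theorem 5.1 with $u^*=(0,0,1)$, and let $(X^*,U^*)$ be the resulting point. By (7), the nearby part of $\mathbf C(COP(p))$ has the bi-Lipschitz parametrization
$$(X(v),U(v))=\widehat\Psi\big((z,\phi(z),y,0),\ (-\lambda\nabla\phi(z),\lambda,0,\nu)\big),$$
where $v=(z,\lambda,y,\nu)$ is near $v^*=(0,1,0,\nu^*)$.

Let $E$ be the function near $X^*$ given in the chart by
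$$E=s-\tfrac12\|a\|^2+\tfrac12\|y\|^2+\langle\nu^*,w\rangle.$$
Let $H$ be the linearization of $\nabla E$ at $X^*$, so that $H(X^*)=U^*$. Put $V(v)=H(X(v))-U(v)$. The chain rule gives
$$D\Psi(0)^*V(v)=\big(g(z),\,1-\lambda,\,y,\,\nu^*-\nu\big)+e(v).$$
The remainder $e$ consists of a linear image of $(H-\nabla E)(X(v))$ and of products of two Lipschitz functions vanishing at $v^*$. Its Lipschitz modulus at $v^*$ is therefore zero.

Adding such a term affects neither metric regularity nor strong metric regularity [7, Sections 3F and 3G]. Hence $V(\cdot)$ has the first property at $v^*$ and lacks the second. The map $v\mapsto(V(v),X(v))$ is a bi-Lipschitz parametrization of the graph of $\operatorname{Sol}$ near $(0,X^*)$, so the claim follows.

**Example 6.3.** *For every $\gamma\in(0,1]$ and all $p$ sufficiently large in terms of $\gamma$, the projections onto $COP(p)$ and $CP(p)$ fail to be $\gamma$-order semismooth at some point.*

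By Moreau's decomposition, it suffices to treat the projection $\Pi$ onto $COP(p)$. If $\Pi$ is $\gamma$-order semismooth at $Z$, then [18]
$$\Pi(Z+Y)-\Pi(Z)-\Pi'(Z;Y)=O(\|Y\|^{1+\gamma}).$$
The map $Z\mapsto(\Pi(Z),\Pi(Z)-Z)$ is a bi-Lipschitz parametrization of $\mathbf C(COP(p))$. At the corresponding point $v^*$, with contingent cone $\mathcal T$, we obtain
$$\operatorname{dist}(v-v^*,\mathcal T)=O(\|v-v^*\|^{1+\gamma})\quad\text{for } v\in\mathbf C(COP(p)) \text{ near } v^*.\tag{14}$$
This property is preserved by analytic diffeomorphisms and by removing a Euclidean factor. By Theorem 5.1, it is enough to violate it for some $\mathbf C(\Omega)$.

We use a squaring chain as in [5]. Let $\Omega$ be the cone of all $(z_0,\dots,z_{k+1})$ with
$$\begin{pmatrix}z_0&-z_j\\-z_j&z_{j+1}\end{pmatrix}\in COP(2),\qquad j\in[k].$$
These linear constraints are strictly feasible, so Assumption 4.1 holds. Put $N=2^k$. For $z\in\Omega$ with $z_0>0$, and for any $t>0$,
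$$z_{k+1}\ge z_0\max(z_1/z_0,0)^N\ge Nt^{N-1}z_1-(N-1)t^Nz_0 .$$
By continuity, the outer inequality holds on all of $\Omega$. It is an equality at the point $z(t)\in\Omega$ with $z_0=t^{N-1}$ and $z_j=z_0t^{2^{j-1}}$ for $j\ge1$. Hence $(z(t),u(t))\in\mathbf C(\Omega)$, where
$$u(t)=e_{k+1}-Nt^{N-1}e_1+(N-1)t^Ne_0 .$$
This pair is within $O(t^{N-1})$ of $(0,e_{k+1})$.

Every contingent direction $(\dot z,\dot u)$ at $(0,e_{k+1})$ has $\dot z\in\Omega$ and $\dot z_{k+1}=0$, and therefore $\dot z_1\le0$. Since $z_1(t)=t^N$, the distance in (14) is at least $t^N$. Thus (14) fails once $\gamma>1/(N-1)$.

## 7. Conclusion

The complementarity sets of copositive cones contain, up to analytic equivalence and Euclidean factors, the local models of all rational polynomial constraint systems satisfying Assumption 4.1. Nondegeneracy and strict complementarity do not restore the behavior known from semidefinite programming. The independence assumption of [11] is decisive: with a single linear relation among the matrices $\tau\tau^\top$, differentiability can fail and stability is $\forall\mathbb R$-hard to decide.

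Our constructions use matrices of large order and specially chosen data. They say nothing about generic problems, and they do not determine the least orders at which the examples of Section 6 exist.
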